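\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\Ima}{Im}

\title{On the real angular stability radius for diagonal\\
sectorial matrices: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The real angular stability radius of a matrix $M$ measures how much phase a
real, strictly accretive matrix $\Delta$ must have for $I+M\Delta$ to be
singular. Khong, Mao, Qiu, and Ringh determined this radius for diagonal
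unitary $M$ of size $n\ge2$ whose phases lie in $(-\pi/2,\pi)$ and differ by
less than $\pi$. In this paper, we give a short and elementary proof of their
theorem, under the same hypotheses. We pass to the tangents of half the phases
of $M$ and evaluate the quadratic form of $\Delta$ at one explicit vector. A
single sum-of-squares identity then yields both the obstruction to
destabilization and the sharp lower bound on the radius.
\end{abstract}

\tableofcontents

\section{Introduction}

Stability radii quantify how large a perturbation from a given class must be
in order to destroy stability, and they are a standard tool in robust control
\cite{HinrichsenPritchard1986}. In the basic matrix problem,
$M\in\C^{n\times n}$ is fixed and one minimizes the largest singular value
$\sigma_1(\Delta)$ subject to $\det(I+M\Delta)=0$. For complex $\Delta$ the
minimum is $1/\sigma_1(M)$. For real $\Delta$, it was shown in
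\cite{QiuEtAl1995} to be the reciprocal of
\begin{equation}\label{eq:gain}
 \inf_{\gamma\in(0,1]}\sigma_2\left(
 \begin{bmatrix}\Rea M&-\gamma\Ima M\\ \gamma^{-1}\Ima M&\Rea M\end{bmatrix}
 \right),
\end{equation}
with $\sigma_2$ the second largest singular value.

A sectorial matrix has phases as well as singular values
\cite{FurtadoJohnson2001,Zhang2015,WangEtAl2020}, so the same question can be
posed with the largest phase of $\Delta$ as the cost. The complex case was
settled in \cite{WangEtAl2020}. The real case was introduced by Khong, Mao,
Qiu, and Ringh \cite{KhongEtAl2026}. Their main theorem concerns diagonal
unitary $M$ whose phases lie in $(-\pi/2,\pi)$ and differ by less than $\pi$,
and it expresses the radius through the two largest phases of $M$.

The difficult half of that theorem is the lower bound. In
\cite[Sec.~4]{KhongEtAl2026} it is reached through eight lemmas and two
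propositions. The perturbation is compressed to a real plane, which is first
shown to be nondegenerate. Phase interlacing, a formula for the phases of a
$2\times2$ matrix, and a polygon inequality then give a bound in terms of three
scalar quantities, and this bound is analyzed separately for finite and for
infinite radius. A second argument, based on polar decomposition and
majorization, is given for $n=2$ in \cite[App.~A]{KhongEtAl2026}. We know of no
other proof.

In this paper, we replace these steps by one identity, \eqref{eq:key} below,
which is verified by factoring two quadratic polynomials. It covers finite and
infinite radius at once. The only fact about matrix phases needed for the lower
bound is that the angle of $\xi^*\Delta\xi$ never exceeds the largest phase of
$\Delta$. The theorem and the perturbation that attains the bound are due to
\cite{KhongEtAl2026}; our contribution is the proof of the lower bound.

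The paper is organized as follows. Section~\ref{sec:background} recalls the
definitions, Section~\ref{sec:main} states the theorem, and
Section~\ref{sec:proof} proves it. Section~\ref{sec:conclusion} concludes.

\section{Background and problem formulation}\label{sec:background}

We adopt the definitions of \cite{KhongEtAl2026} and recall only those that
are used below.

\paragraph{Notation}
We write $A^T$ for the transpose, $A^*$ for the conjugate transpose, $\oplus$
for the direct sum, and $\|\cdot\|$ for the Euclidean norm. The principal
argument of a nonzero complex number $\zeta$ is $\angle\zeta$. A square matrix
$A$ is strictly accretive if $A+A^*$ is positive definite.

\subsection{Phases of a sectorial matrix}

A matrix $A\in\C^{n\times n}$ is sectorial if $\xi^*A\xi\ne0$ for all nonzero
$\xi\in\C^n$. Such a matrix factors as
\[
 A=T^*\diag(e^{\ii\phi_1(A)},\ldots,e^{\ii\phi_n(A)})\,T
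\]
with $T$ invertible, $\phi_1(A)\ge\cdots\ge\phi_n(A)$, and
$\phi_1(A)-\phi_n(A)<\pi$. The numbers $\phi_j(A)$ are unique up to a common
multiple of $2\pi$ and are called the phases of $A$
\cite{Zhang2015,WangEtAl2020}. For strictly accretive $A$ they are taken in
$(-\pi/2,\pi/2)$. Since $\xi^*A\xi=\sum_je^{\ii\phi_j(A)}|(T\xi)_j|^2$, a
strictly accretive $A$ satisfies
\begin{equation}\label{eq:test}
 \Rea(\xi^*A\xi)>0
 \quad\text{and}\quad
 \angle(\xi^*A\xi)\le\phi_1(A)<\pi/2
 \qquad\text{for all }\xi\in\C^n\setminus\{0\}.
\end{equation}

\subsection{Problem formulation}

Given a sectorial $M\in\C^{n\times n}$, we call $\Delta$ \emph{destabilizing}
if it is real, strictly accretive, and satisfies $\det(I+M\Delta)=0$. The real
angular stability radius of $M$ is
\[
 \theta_\R(M):=\inf\{\phi_1(\Delta)\;:\;\Delta\in\R^{n\times n}
 \text{ is destabilizing}\},
\]
where $\inf\emptyset=+\infty$.

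\section{Main result}\label{sec:main}

The following is \cite[Thm.~3.1]{KhongEtAl2026}.

\begin{theorem}[Khong, Mao, Qiu, and Ringh]\label{thm:main}
Suppose that $n\ge2$ and $M=\diag(e^{\ii\mu_1},\ldots,e^{\ii\mu_n})$, where
\begin{equation}\label{eq:hyp}
 \pi>\mu_1\ge\mu_2\ge\cdots\ge\mu_n>-\pi/2,
 \qquad \mu_1-\mu_n<\pi.
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item For $\mu_1+\mu_2\le\pi$, no destabilizing matrix exists, so that
$\theta_\R(M)=+\infty$.
\item For $\mu_1+\mu_2>\pi$, the radius is attained and equals
\begin{equation}\label{eq:formula}
 \theta_\R(M)=\arccos\left(
 -\frac{\cos((\mu_1+\mu_2)/2)}{\cos((\mu_1-\mu_2)/2)}\right).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The proof occupies Section~\ref{sec:proof}.
\end{proof}

\begin{remark}[Consequences]
In \cite[Cor.~3.6 and 3.7]{KhongEtAl2026}, the theorem is carried over by real
congruence to complex symmetric sectorial matrices whose phases satisfy
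\eqref{eq:hyp}, and by conjugation to the mirrored range of phases. Those
deductions do not depend on how the theorem is proved.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

By \eqref{eq:test}, a lower bound on $\phi_1(\Delta)$ requires only one
suitable vector $\xi$. We obtain it from a null vector of $I+M\Delta$ by
weighting its real and imaginary parts differently. In half-angle coordinates,
$\xi^*\Delta\xi$ is a linear combination of $2n$ real squares, with no cross
terms. At most one of these squares works against the desired bound, and it can
be made to vanish by multiplying the null vector by a scalar. In the whole
section, $M$ is as in Theorem~\ref{thm:main}.

\begin{remark}
Splitting a null vector into real and imaginary parts is also the starting
point in \cite{QiuEtAl1995} and \cite{KhongEtAl2026}, and our $\xi$ lies in the
complex span of the witness plane of \cite{KhongEtAl2026}. The unequal
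weighting is borrowed from \cite{QiuEtAl1995}, where it produces the parameter
$\gamma$ in \eqref{eq:gain}. The half-angle substitution is the classical
Cayley transform.
\end{remark}

\subsection{Auxiliary identities}

Put $k_j:=\tan(\mu_j/2)$ and $K:=\diag(k_1,\ldots,k_n)$. Then
\[
 M=(I+\ii K)(I-\ii K)^{-1}
 \qquad\text{and}\qquad
 1\pm k_1k_j=\frac{\cos((\mu_1\mp\mu_j)/2)}{\cos(\mu_1/2)\cos(\mu_j/2)},
\]
where the denominator is positive. Hence \eqref{eq:hyp} gives
\begin{equation}\label{eq:hyp-k}
 k_1\ge\cdots\ge k_n,
 \qquad 1+k_j>0,
 \qquad 1+k_1k_j>0
 \qquad(j=1,\ldots,n).
\end{equation}
Taking $j=2$ and using $-\pi/2<(\mu_1+\mu_2)/2<\pi$, we also get
\begin{equation}\label{eq:dictionary}
 \mu_1+\mu_2>\pi\iff k_1k_2>1,
 \qquad\text{and}\qquad
 -\frac{\cos((\mu_1+\mu_2)/2)}{\cos((\mu_1-\mu_2)/2)}
 =\frac{k_1k_2-1}{k_1k_2+1}.
\end{equation}

\subsection{A bound based on one test vector}

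\begin{proposition}[Test vector bound]\label{prop:bound}
If $\Delta$ is destabilizing, then
\[
 k_1k_2>1
 \qquad\text{and}\qquad
 \phi_1(\Delta)\ge\arccos\frac{k_1k_2-1}{k_1k_2+1}.
\]
\end{proposition}

\begin{proof}
We first choose the weights, then form the test vector, and finally estimate
the angle. Let
\[
 a:=\max\{k_1,1\},\qquad b:=\max\{k_2,1/a\},
\]
so that $0<b\le a$ and $ab\ge1$. By \eqref{eq:hyp-k}, $k_j>-1/a\ge-1/b$ for
all $j$. Thus
\begin{equation}\label{eq:signs}
 1+ak_j>0,\quad 1+bk_j>0,\quad k_j\le a\quad\text{for all }j,
 \qquad\text{and}\qquad k_j\le b\quad\text{for }j\ge2.
\end{equation}

Take $z\ne0$ with $(I+M\Delta)z=0$, and write $z=(I+\ii K)(p+\ii q)$ with
$p,q\in\R^n$. After multiplying $z$ by a scalar of modulus one, we may assume
that $q_1=0$. We have $\Delta z=-M^{-1}z=-(I-\ii K)(p+\ii q)$. Since $\Delta$
is real, the vectors $x:=\Rea z$ and $y:=\Ima z$ satisfy
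\[
 x=p-Kq,\qquad \Delta x=-p-Kq,\qquad
 y=Kp+q,\qquad \Delta y=Kp-q,
\]
and therefore
\begin{gather*}
 x^T\Delta x=\|Kq\|^2-\|p\|^2,\qquad
 y^T\Delta y=\|Kp\|^2-\|q\|^2,\\
 x^T\Delta y-y^T\Delta x=2(p^TKp+q^TKq).
\end{gather*}
For the nonzero vector $\xi:=\sqrt a\,x+\ii\sqrt b\,y$, this gives
$\xi^*\Delta\xi=R+2\ii\sqrt{ab}\,S$, where
\[
 R:=\sum_{j=1}^n\bigl[(bk_j^2-a)p_j^2+(ak_j^2-b)q_j^2\bigr],
 \qquad
 S:=\sum_{j=1}^nk_j(p_j^2+q_j^2).
\]

Collecting and factoring the coefficients of $p_j^2$ and $q_j^2$, we find
\begin{equation}\label{eq:key}
 (ab-1)S-R
 =\sum_{j=1}^n\bigl[(a-k_j)(1+bk_j)\,p_j^2+(b-k_j)(1+ak_j)\,q_j^2\bigr].
\end{equation}
Every term on the right is nonnegative, by \eqref{eq:signs} and $q_1=0$.
Moreover, $R>0$ by \eqref{eq:test}. Hence
\[
 0<R\le(ab-1)S.
\]
As $ab\ge1$, this forces $ab>1$ and $S>0$. In particular $b>1/a$, and $a>1$
because $a\ge b$. So $a=k_1$, $b=k_2$, and $k_1k_2>1$. Finally,
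\eqref{eq:test} yields
\[
 \phi_1(\Delta)\ge\arctan\frac{2\sqrt{ab}\,S}{R}
 \ge\arctan\frac{2\sqrt{ab}}{ab-1}
 =\arccos\frac{ab-1}{ab+1}.\qedhere
\]
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\mu_1+\mu_2\le\pi$, then $k_1k_2\le1$ by \eqref{eq:dictionary}, and
Proposition~\ref{prop:bound} rules out a destabilizing matrix. This is (i).

If $\mu_1+\mu_2>\pi$, let $\Theta$ be the right-hand side of
\eqref{eq:formula}. By \eqref{eq:dictionary} and
Proposition~\ref{prop:bound}, $0<\Theta<\pi/2$ and $\theta_\R(M)\ge\Theta$.
For the reverse inequality we use the rotation from \cite{KhongEtAl2026},
\[
 \Delta:=Q\oplus I_{n-2},\qquad
 Q:=\begin{bmatrix}\cos\Theta&-\sin\Theta\\
 \sin\Theta&\cos\Theta\end{bmatrix}.
\]
This real matrix is unitarily similar to
$\diag(e^{\ii\Theta},e^{-\ii\Theta})\oplus I_{n-2}$, so it is strictly
accretive with $\phi_1(\Delta)=\Theta$. The matrix $I+M\Delta$ is block
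diagonal, and its block $I_2+\diag(e^{\ii\mu_1},e^{\ii\mu_2})Q$ has determinant
\begin{multline*}
 1+(e^{\ii\mu_1}+e^{\ii\mu_2})\cos\Theta+e^{\ii(\mu_1+\mu_2)}\\
 =2e^{\ii(\mu_1+\mu_2)/2}
 \left(\cos\frac{\mu_1+\mu_2}{2}
 +\cos\frac{\mu_1-\mu_2}{2}\cos\Theta\right)=0.
\end{multline*}
Thus $\Delta$ is destabilizing, and (ii) follows.
\end{proof}

\begin{remark}[Origin of the weights]
The value computed in the proof of Proposition~\ref{prop:bound} can be written
as
\[
 \xi^*\Delta\xi=\sum_{j=1}^n
 \Bigl[\bigl(\sqrt b\,k_j+\ii\sqrt a\bigr)^2p_j^2
 +\bigl(\sqrt a\,k_j+\ii\sqrt b\bigr)^2q_j^2\Bigr].
\]
Measure the angles of the coefficients in $(0,2\pi)$. Once $q_1^2$ is
discarded, the smallest angle belongs to $p_1^2$ or to $q_2^2$. In case (ii),
the choice $a=k_1$, $b=k_2$ balances these two: both coefficients become
positive multiples of $(\sqrt{k_1k_2}+\ii)^2$, whose angle is $\Theta$.
\end{remark}

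\section{Conclusion}\label{sec:conclusion}

We have derived the nonexistence statement and the sharp lower bound of
Theorem~\ref{thm:main} from the single identity \eqref{eq:key}. The identity
also explains why exactly two phases of $M$ matter. Its $p_j^2$ terms require
$a\ge k_1$, whereas its $q_j^2$ terms require only $b\ge k_2$, because a scalar
multiple of the null vector has $q_1=0$. The argument relies on $K$ being real
and symmetric, which is what cancels the cross terms between $p$ and $q$. It
therefore does not address the radius of a general sectorial matrix, a question
raised in \cite[Sec.~5]{KhongEtAl2026}.

\end{document}
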